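# How special are polyhedra and ellipsoids? Converses to the copositivity criterion and to Martínez' theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over a polyhedron, a stationary point of a quadratic function is a (strict) local minimizer exactly if the Hessian is (strictly) copositive on the reduced tangent cone. We determine all closed convex sets for which this criterion remains true. They need not be polyhedra. The strict half of the criterion holds if and only if every tangent direction, or its negative, is a feasible direction. Both halves hold if and only if, in addition, all tangent cones are polyhedral. Such sets have countably many faces, and the semialgebraic ones are polyhedra, but compact non-polyhedral ones exist in every dimension $n\ge2$. The non-strict half alone even holds over some strictly convex bodies in dimensions two and three.

In contrast, two properties of the trust region problem single out the ellipsoid. Over every other convex body, some quadratic function has two local non-global minimizers. Over every other convex body with $C^\infty$ boundary in dimension $n\ge3$, some quadratic function has a strict local minimizer with growth of order six and of no lower order. For ellipsoids the worst order is four.

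**Key words:** Copositive matrices, second-order optimality conditions, quadratic growth, reflected Abadie constraint qualification, trust region problem, characterization of ellipsoids

## 1 Second-order local optimality conditions over convex sets

### 1.1 Cones, and the two halves of the copositivity criterion

We first fix the setting. Throughout, $M\subseteq\mathbb R^n$ is a nonempty closed convex set, and we consider

$$\min_{x\in M} f(x),$$

where $f$ is a *quadratic function* (a polynomial of degree at most two) with Hessian $Q$. A *convex body* is a compact convex set with interior points. The dual of a cone $C$ is $C^\star=\{u: u^\top v\ge0 \text{ for all } v\in C\}$. The matrix $Q$ is *$C$-copositive* if $v^\top Qv\ge0$ on $C$, and *strictly $C$-copositive* if $v^\top Qv>0$ on $C\setminus\{0\}$.

**Definition 1.1** *For $\bar x\in M$, the* radial cone *is $R_M(\bar x)=\mathbb R_+(M-\bar x)$, the* tangent cone *$T_M(\bar x)$ is its closure, and the* reduced tangent cone *is*

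$$T_0(\bar x)=T_M(\bar x)\cap\nabla f(\bar x)^\perp .$$

*The point $\bar x$ is* stationary *if $\nabla f(\bar x)\in[T_M(\bar x)]^\star$. It has* growth of order $k$ *if, for some $\rho>0$,*

$$f(x)\ge f(\bar x)+\rho\|x-\bar x\|^k\quad\text{for all } x\in M \text{ close to } \bar x .$$

*(a) $M$ has* property (A) *if, for every quadratic $f$, a stationary point $\bar x$ is a strict local minimizer exactly if $Q$ is strictly $T_0(\bar x)$-copositive.*

*(b) $M$ has* property (B) *if, for every quadratic $f$, a stationary point $\bar x$ is a local minimizer exactly if $Q$ is $T_0(\bar x)$-copositive.*

*(c) $M$ satisfies the* reflected radial condition (RRC) *if*

$$T_M(x)\subseteq R_M(x)\cup[-R_M(x)]\quad\text{for all } x\in M .$$

Every polyhedron has properties (A) and (B). This goes back to Majthay [10], Contesse [5] and Borwein [3]. We use the formulation of Bomze [2, Thm. 1.2], who also gives explicit constants for growth of order two. The criterion has been extended to piecewise linear-quadratic objectives [6], still over polyhedra. Over the more general polyhedric sets, copositivity is necessary and strict copositivity is sufficient for local optimality (see [18] and the references therein). That theory leaves the borderline case undecided.

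The second feasible set analyzed in detail in [2] is the Euclidean ball. We ask the converse question, which we have not found in the literature: *for which convex sets do the theorems on polyhedra, and those on the ball, remain true?* The rest of this section characterizes (A), and (A) together with (B). Section 2 shows how much weaker (B) is on its own. Section 3 treats the ball.

The RRC is modelled on Bomze's reflected Abadie constraint qualification [2]. That condition reads $\Gamma\subseteq T_M\cup[-T_M]$, where $\Gamma$ is the linearized cone of a constraint system, and it exploits that a quadratic form cannot distinguish $v$ from $-v$. The RRC imposes the same relation one step lower in the chain $R_M\subseteq T_M\subseteq\Gamma$.

### 1.2 The sets over which the gap vanishes

Both parts of the first lemma are standard.

**Lemma 1.1** *Let $\bar x$ be stationary.*

*(a) If $Q$ is strictly $T_0(\bar x)$-copositive, then $\bar x$ has growth of order two.*

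*(b) If $Q$ is $T_0(\bar x)$-copositive and $T_M(\bar x)$ is polyhedral, then $\bar x$ is a local minimizer.*

**Proof.** (a) Otherwise there are points $\bar x+t_kv_k\in M$, with $t_k\searrow0$ and unit vectors $v_k\to v$, such that

$$\nabla f(\bar x)^\top v_k+\tfrac{t_k}{2}\,v_k^\top Qv_k\le t_k/k .$$

The first term is nonnegative. Hence $v\in T_0(\bar x)$ and $v^\top Qv\le0$, a contradiction.

(b) Apply property (B) of the polyhedron $\bar x+T_M(\bar x)$, which contains $M$. □

**Theorem 1.1** *For a closed convex set $M$, the following are equivalent:*

*(a) $M$ has property (A);*

*(b) every strict local minimizer over $M$ of every quadratic function has growth of order two;*

*(c) $M$ satisfies the RRC.*

*In this case, $Q$ is $T_0(\bar x)$-copositive at every local minimizer $\bar x$.*

**Proof.** Local minimizers are stationary, so (a) implies (b) by Lemma 1.1(a).

Suppose that (c) fails, so that for some $\bar x$ and some unit vector $v\in T_M(\bar x)$ neither $v$ nor $-v$ is radial. Then the line $\bar x+\mathbb Rv$ meets $M$ only in $\bar x$. Thus $\bar x$ is a strict minimizer of the quadratic function

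$$f(x)=\operatorname{dist}(x,\bar x+\mathbb Rv)^2. \tag{1}$$

There are points $\bar x+t_kv_k\in M$ with $t_k\searrow0$ and unit vectors $v_k\to v$. At these points $f=o(t_k^2)$, so (b) fails.

Finally assume (c), and let $v\in T_0(\bar x)\setminus\{0\}$. One of $w=\pm v$ is radial, and

$$f(\bar x+tw)-f(\bar x)=\tfrac{t^2}{2}\,v^\top Qv .$$

So (strict) local optimality implies (strict) copositivity. Together with Lemma 1.1(a), this gives (a) and the last assertion. □

It remains to decide when mere copositivity is sufficient. We use a theorem of Mirkil [12] (see also [8]): *a closed convex cone is polyhedral if its image under every linear map into $\mathbb R^2$ is closed.*

**Lemma 1.2** *Let $T$ be a closed convex cone which is not polyhedral. Then there are $a\in\mathbb R^n$, $b,c\in T^\star$ and $v_0\in T$ such that*

*(a) $a^\top v\le0$ for all $v\in T\cap c^\perp$;*

*(b) for every $s>0$, some $w\in T$ satisfies $c^\top w<s\,a^\top w$;*

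*(c) $a^\top v_0=c^\top v_0=0$ and $b^\top v_0=1$.*

**Proof.** Choose a linear map $P:\mathbb R^n\to\mathbb R^2$ for which $P(T)$ is not closed, and a point $z$ in the closure of $P(T)$ but not in $P(T)$. Then $z$ is a nonzero boundary point of a convex cone, so there is a supporting line through $0$ and $z$. Choose coordinates in $\mathbb R^2$ such that $z=(1,0)$ and $P(T)$ lies in the upper half-plane. Write $Pv=(a^\top v,c^\top v)$.

Then $c\in T^\star$. Assertion (a) holds because $z\notin P(T)$, and (b) holds because $z$ is a limit of points of $P(T)$.

If $T\cap\ker P$ were contained in $-T$, then $P(T)$ would be closed [16, Thm. 9.1]. So some $v_0\in T\cap\ker P$ has $-v_0\notin T$. Separating $-v_0$ from $T$ gives $b\in T^\star$ with $b^\top v_0=1$. □

**Theorem 1.2** *A closed convex set $M$ has both properties (A) and (B) if and only if it satisfies the RRC and all its tangent cones are polyhedral.*

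**Proof.** Sufficiency follows from Theorem 1.1 and Lemma 1.1(b).

Conversely, let $M$ have (A) and (B). The RRC holds by Theorem 1.1. Suppose that $T=T_M(\bar x)$ is not polyhedral. With the vectors of Lemma 1.2, put

$$f(\bar x+d)=c^\top d-(a^\top d)(b^\top d).$$

Then $\bar x$ is stationary, and the Hessian is copositive on $T\cap c^\perp$ by Lemma 1.2(a). We show that $\bar x$ is not a local minimizer, which contradicts (B).

Since $b^\top v_0=1$, we have $-v_0\notin T$. So $v_0$ is radial by the RRC, and $\bar x+2sv_0\in M$ for all small $s>0$. For such $s$, choose $w$ as in Lemma 1.2(b). The inequality there is strict and homogeneous in $w$. We may therefore take $w$ radial, and scale it so that $\|w\|\le s$ and $\bar x+2w\in M$.

By convexity, $\bar x+sv_0+w\in M$. As $s\,a^\top w>c^\top w\ge0$ and $b^\top w\ge0$, we obtain

$$f(\bar x+sv_0+w)=c^\top w-(a^\top w)(s+b^\top w)<0=f(\bar x).$$

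These feasible points tend to $\bar x$ as $s\searrow0$. □

### 1.3 How far are these sets from polyhedra?

Polygons with infinitely many sides are a familiar source of counterexamples in second-order analysis; see, e.g., [17]. Here they provide positive examples.

**Remark 1.1** *For every $n\ge2$, there is a convex body in $\mathbb R^n$ which has (A) and (B) and is not a polytope.*

Let $\varphi(s)=\sup_{k\in\mathbb N}\,(2^{1-k}s-4^{-k})$. This convex function vanishes for $s\le0$. For $s>0$ it is locally piecewise affine and satisfies $0<\varphi(s)\le s^2$. Put

$$M=\{(s,y)\in[-1,1]\times[0,1]^{n-1}: y_1+\dots+y_{n-1}\ge\varphi(s)\}.$$

Near each of its points other than the origin, $M$ coincides with a polyhedron. At the origin, $T_M=\mathbb R\times\mathbb R^{n-1}_+$. All directions in this cone are radial except the positive multiples of $(1,0)$, and $(-1,0)$ is radial. So Theorem 1.2 applies. The radial cone at the origin is not closed, so $M$ is not a polytope.

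The set is not polyhedric either. For $c=(0,1,\dots,1)$, the cone $T_M(0)\cap c^\perp$ is a line, while $R_M(0)\cap c^\perp$ is only a ray.

**Remark 1.2** *In the plane, (A) implies (B), and the sides of the feasible set may form a transfinite sequence.*

The first claim holds because closed convex cones in $\mathbb R^2$ are polyhedral. For the second, let $S$ be a nonempty closed subset of the unit circle, and put

$$M_S=\{x\in\mathbb R^2: s^\top x\le1\text{ for all } s\in S\}.$$

Over an open arc of the complement of $S$, only the inequalities of its endpoints matter. So $M_S$ is locally a polyhedron outside $S$.

At $s\in S$, the tangent cone is a half-plane whose interior directions are radial. Each of its two boundary directions is radial exactly if $S$ does not accumulate at $s$ from that side. Hence $M_S$ has (A) and (B) if and only if no point of $S$ is a two-sided limit of $S$. This holds for every closed well-ordered subset of a short arc, and every countable successor ordinal is the order type of such a subset.

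**Remark 1.3** *In $\mathbb R^3$, (A) does not imply (B).*

Let $M$ be the planar body of Remark 1.1, and let $C=\mathbb R_+(M\times\{1\})$. At the apex, $R_C=T_C=C$. At $t(x,1)$ with $t>0$, we have $R_C=(R_M(x)\times\{0\})+\mathbb R(x,1)$, and likewise for $T_C$. So $C$ satisfies the RRC, but its tangent cone at the apex is not polyhedral.

All these examples have countably many faces. This is forced.

**Theorem 1.3** *A closed convex set with property (A) has at most countably many faces.*

**Proof.** We use the RRC and induction on the dimension, and may assume that $M$ has interior points. The RRC passes to sections by affine subspaces $E$. Indeed,

$$R_{M\cap E}(x)=R_M(x)\cap(E-x)\quad\text{and}\quad T_{M\cap E}(x)\subseteq T_M(x)\cap(E-x).$$

For a boundary point $x$, put

$$T=T_M(x),\qquad L=T\cap(-T),\qquad N=-T^\star,\qquad F_x=M\cap(x+L).$$

The cone $N$ spans $L^\perp\neq\{0\}$. For $u$ in its relative interior $\operatorname{ri}N$ we have $T\cap u^\perp=L$. So $F_x$ is the face of $M$ on which $u$ is maximized.

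By the RRC, $\dim F_x=\dim L$. Hence $F_x+\operatorname{ri}N$ has interior points and contains a rational point $z=y+u$, with $y\in F_x$ and $u\in\operatorname{ri}N$. Now $y$ is the point of $M$ nearest to $z$. Thus $z$ determines $y$, then $u$, and then $F_x$. So there are only countably many sets $F_x$.

A proper face of $M$ with a relative interior point $x$ is a face of $F_x$. Each $F_x$ has countably many faces by induction. □

Call $M$ *locally polyhedral* if it coincides with a polyhedron near each of its points. Klee [8] showed that this holds exactly if all radial cones of $M$ are closed. So the exceptional sets above exist only because of the reflection. They disappear once we add a sign-constrained variable, or ask for growth at non-strict minimizers.

**Corollary 1.1** *For a closed convex set $M$, the following are equivalent:*

*(a) $M$ is locally polyhedral;*

*(b) $M\times\mathbb R_+$ has property (A);*

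*(c) for every quadratic $f$ and every local minimizer $\bar x$, there is $\rho>0$ such that*

$$f(x)\ge f(\bar x)+\rho\operatorname{dist}(x,Z)^2\quad\text{for all } x\in M\text{ close to }\bar x,$$

*where $Z=\{y\in M: f(y)=f(\bar x)\}$.*

**Proof.** Assume (a). Then (b) follows from Theorem 1.1. Assertion (c) follows from the theorem of Luo and Sturm [9]: on a polytope, the distance to the nonempty zero set of a quadratic function $q$ is at most a constant times $|q|^{1/2}$.

If (a) fails, Klee's theorem gives a point $\bar x$ and a unit vector $v\in T_M(\bar x)\setminus R_M(\bar x)$. Then $(v,1)$ violates the RRC for $M\times\mathbb R_+$ at $(\bar x,0)$, so (b) fails. For the function (1) we have $Z\subseteq\bar x-\mathbb R_+v$. The points $\bar x+t_kv_k$ used there eventually have distance $t_k$ from $Z$, while $f=o(t_k^2)$. So (c) fails too. □

**Corollary 1.2** *A semialgebraic closed convex set with property (A) or with property (B) is a polyhedron.*

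**Proof.** In both cases, copositivity is necessary for local optimality. We may assume that $M$ has interior points.

Let the boundary be of class $C^2$ near some point. Locally, write $M=\{(x,y):y\ge\phi(x)\}$ with $\phi(0)=0$ and $\nabla\phi(0)=0$. For every $\varepsilon>0$, the origin is a local minimizer of

$$y-\tfrac12x^\top[D^2\phi(0)-\varepsilon I]\,x .$$

Copositivity on $\{y=0\}$ gives $D^2\phi(0)\preceq\varepsilon I$. Since $\phi$ is convex, $D^2\phi(0)=0$.

The $C^2$ points form a dense semialgebraic subset of the boundary, with finitely many connected components. We have just shown that each component is flat. Hence finitely many supporting hyperplanes cover the boundary, and $M$ is the intersection of the corresponding half-spaces. □

## 2 The non-strict criterion alone: strictly convex feasible sets

Property (B) contains no term for the curvature of $M$. One might expect it to force at least some segments in the boundary, as (A) does. It does not.

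We use a standard kind of convex function with dense kinks. The weights are chosen so that, along each tangent line, the curvature is negligible at infinitely many scales on at least one side.

**Lemma 2.1** *Let $n\in\{2,3\}$. There are nonconstant affine functions $\ell_k$ on $\mathbb R^n$ with $\|\nabla\ell_k\|+|\ell_k(0)|=1$, weights $a_k>0$, and numbers $\delta_k\searrow0$, such that the hyperplanes $H_k=\{\ell_k=0\}$ and the function*

$$\Phi=\sum_{k\ge1}a_k|\ell_k|$$

*have the following properties:*

*(a) $\Phi(x)\ge\|x\|_1$, $\Phi(0)<1$, and the $H_k$ are dense among all hyperplanes;*

*(b) $\sum_{j\ge k}a_j\le2^{1-k}\delta_k$ for all $k>n$;*

*(c) for $k>n$, no point with $\Phi(x)=1$ lies within distance $\delta_k$ of $n$ of the hyperplanes $H_1,\dots,H_k$.*

**Proof.** Let $\Phi_k$ denote the $k$-th partial sum. For $k\le n$, put $\ell_k(x)=x_k$ and $a_k=\delta_k=1$. We keep the hyperplanes distinct and maintain the following property, which is true for $k=n$:

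$$\text{no point with }\Phi_k(x)=1\text{ lies on } n\text{ of } H_1,\dots,H_k. \tag{2}$$

Let $k>n$, and assume (2) for $k-1$. Since $n\le3$, any $n-1$ of the hyperplanes $H_1,\dots,H_{k-1}$ meet in a line or not at all. On such a line, $\Phi_{k-1}$ is convex, piecewise affine and coercive. It cannot equal $1$ on a segment, because an endpoint of the maximal such segment would lie on a further hyperplane. Hence the set $V$ of points with $\Phi_{k-1}=1$ which lie on $n-1$ of these hyperplanes is finite.

Fix a countable base of nonempty open sets for the space of hyperplanes. Choose a new hyperplane $H_k$ in its $(k-n)$-th member, missing $V$. Then no point with $\Phi_{k-1}=1$ lies on $n$ of $H_1,\dots,H_k$. By compactness, there is $\delta_k\in(0,\delta_{k-1}/2)$ such that no point with $|\Phi_{k-1}-1|\le\delta_k$ is within distance $\delta_k$ of $n$ of them. Put $a_k=2^{-k}\delta_k$.

This choice gives (a) and (b). If $\Phi_k(x)=1$ or $\Phi(x)=1$, then $\|x\|\le1$. So all $|\ell_j(x)|\le1$, and $|\Phi_{k-1}(x)-1|\le\delta_k$. This yields (2) for $k$, and also (c). □

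**Theorem 2.1** *For $n\in\{2,3\}$, there is a strictly convex body in $\mathbb R^n$ with property (B).*

**Proof.** Let $M=\{x:\Phi(x)\le1\}$. Every segment is crossed by some $H_k$, so $\Phi$ is strictly convex. Hence $M$ is a strictly convex body.

At a boundary point $\bar x$, we have $T_M(\bar x)=\{v:\Phi'(\bar x;v)\le0\}$, because $\Phi(0)<1$. By Lemma 2.1(c), at most $n-1$ of the hyperplanes contain $\bar x$. So the directional derivative $\Phi'(\bar x;\cdot)$ is a linear function plus at most $n-1$ absolute values of linear functions. Thus all tangent cones are polyhedral, and copositivity is sufficient by Lemma 1.1(b).

For necessity, let $\bar x$ be a local minimizer and $v\in T_0(\bar x)$ a unit vector. If $v$ is radial, then $v^\top Qv\ge0$ as before. So assume $\Phi(\bar x)=1$ and $\Phi'(\bar x;v)=0$.

*Claim.* For infinitely many $k$ there is $w_k\in\{v,-v\}$ such that $\Phi'(\bar x;w_k)=0$ and $|\ell_1|,\dots,|\ell_{k-1}|$ are affine on the segment $[\bar x,\bar x+\delta_kw_k]$.

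Whenever $H_j$ meets the line $\bar x+\mathbb Rv$ in a single point, write this point as $\bar x+t_jv$. The positive $t_j$ accumulate at $0$. So there are infinitely many $k$ with

$$0<t_k<t_i:=\min\{t_j: j<k,\ t_j>0\}.$$

Take such a $k$ larger than $n$ and than the indices of all hyperplanes through $\bar x$. If $t_i>\delta_k$, choose $w_k=v$.

Otherwise, both $H_i$ and $H_k$ are within distance $\delta_k$ of $\bar x$. By Lemma 2.1(c), we have $n=3$, and no other $H_j$ with $j<k$ is that close. In particular no hyperplane passes through $\bar x$, so $\Phi'(\bar x;\cdot)$ is linear. Now the reflected direction $w_k=-v$ has the required properties. This proves the claim.

For these $k$, only the terms with $j\ge k$ contribute to the error in the first-order expansion of $\Phi$ along $w_k$. So Lemma 2.1(b) gives

$$\Phi(\bar x+\delta_kw_k)\le1+2\delta_k\sum_{j\ge k}a_j\le1+2^{2-k}\delta_k^2 .$$

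Put $\lambda_k=2^{2-k}\delta_k^2/(1-\Phi(0))=o(\delta_k^2)$. By convexity, $x_k=(1-\lambda_k)(\bar x+\delta_kw_k)$ lies in $M$ for large $k$. Therefore

$$0\le f(x_k)-f(\bar x)=\tfrac12\delta_k^2\,v^\top Qv+o(\delta_k^2),$$

and $v^\top Qv\ge0$. □

**Remark 2.1** For $n=2$ the proof always takes $w_k=v$, so it also applies to the product of the planar body with a cube. Thus in every dimension $n\ge2$, some convex body with uncountably many extreme points has (B). By Theorem 1.3, it does not have (A). We do not know whether *strictly* convex bodies with (B) exist for $n\ge4$, and we have no characterization of (B) alone.

## 3 Converses for the classical trust region problem

### 3.1 At most one local non-global minimizer

Martínez [11] proved that a quadratic function has at most one *local non-global (LNG)* minimizer over a Euclidean ball, and hence over an ellipsoid. A derivation from copositivity is given in [2, Sec. 3]. Later work counts LNG minimizers under other quadratic constraints [1, 19]. We show that Martínez' bound fails for every other convex body, without any smoothness assumption.

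The method is the classical Fourier approach to four- and six-vertex theorems (see [14]), applied in Petty's position of minimal perimeter [15]. It rests on the Sturm–Hurwitz theorem: *a nonzero continuous function on the circle which is orthogonal to all trigonometric polynomials of degree at most two is alternately positive and negative at six cyclically ordered points.*

**Lemma 3.1** *Let $K\subset\mathbb R^2$ be a convex body which is not an ellipse. Then there is a quadratic function $q$ such that $\{y\in K:q(y)\le0\}$ is the union of three disjoint compact sets, each containing a point where $q<0$.*

**Proof.** Let $h(u)=\max_{y\in K}u^\top y$. For a matrix $A$ with $\det A=1$, the perimeter of $AK$ is

$$\int_{\|u\|=1}h(A^\top u)\,du=\int_{\|w\|=1}h(w)\,\|A^{-\top}w\|^{-3}\,dw .$$

It tends to infinity with $\|A\|$, so it has a minimum. After a linear change of coordinates, the minimum is at $A=I$. Differentiating along $A=e^{tS}$ gives

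$$\int_{\|w\|=1} h(w)\,w^\top Sw\,dw=0$$

for all symmetric $S$ of trace zero. So the second harmonics of $h$ vanish. A translation of $K$ removes the first harmonics and changes no others.

Let $r>0$ be the mean of $h$. As $K$ is not a disc, $h-r\not\equiv0$. By the Sturm–Hurwitz theorem, three unit vectors with $h<r$ cut the circle into three arcs, on each of which $h$ exceeds $r$ somewhere.

Put $q(y)=r^2-\|y\|^2$. Every nonzero $y\in K$ satisfies $h(y/\|y\|)\ge\|y\|$. So $\{y\in K:q(y)\le0\}$ misses the three dividing rays and splits into three disjoint compact sets, one in each sector.

Let $u_i$ maximize $h$ on the $i$-th arc, and choose $y_i\in K$ with $u_i^\top y_i=h(u_i)>r$. For unit vectors $u$ near $u_i$, we have $u^\top y_i\le h(u)\le u_i^\top y_i$. This forces $y_i=h(u_i)u_i$. So $y_i$ lies in the $i$-th sector, and $q(y_i)<0$. □

**Theorem 3.1** *A convex body $M\subset\mathbb R^n$ is an ellipsoid if and only if every quadratic function has at most one LNG minimizer over $M$. Over any other convex body, some quadratic function has three strict local minimizers with distinct values.*

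**Proof.** In view of [11], only the last sentence needs a proof. Intervals are ellipsoids, so $n\ge2$. A convex body is an ellipsoid if all its plane sections through an interior point are ellipses [4, §16]. Hence Lemma 3.1 applies to some section $M\cap\Pi$.

Extend the resulting $q$ to a quadratic function on $\mathbb R^n$, and put

$$f_\lambda=q+\lambda\operatorname{dist}(\cdot,\Pi)^2 .$$

As $\lambda\to\infty$, the compact sets $\{x\in M:f_\lambda(x)\le0\}$ decrease to the union of the three sets of the lemma. Fix $\lambda$ so large that this sublevel set lies in three disjoint open neighbourhoods of these sets. It then splits into disjoint compact sets $C_1,C_2,C_3$, on each of which $f_\lambda$ takes a negative value. Define

$$m_i(c)=\min_{x\in C_i}\,[f_\lambda(x)+c^\top x].$$

For small $c$, every minimizer satisfies $f_\lambda<0$. It is therefore interior to $C_i$ relative to $M$, and is a local minimizer over $M$.

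Each $m_i$ is concave and Lipschitz, and every minimizer is a supergradient of $m_i$. So for almost all $c$ the minimizer is unique and equals $\nabla m_i(c)\in C_i$. For $i\ne j$, the Lipschitz function $m_i-m_j$ thus has nonzero gradient almost everywhere, and its zero set has measure zero. Almost every small $c$ now gives the required function $f_\lambda(x)+c^\top x$. □

### 3.2 Growth of order four

Over an ellipsoid the second-order gap does not vanish, but it is narrow. Jiang and Li [7] proved an error bound with exponent $1/4$ for the set of global minimizers. Wang and Xia [20] proved that the second-order sufficient condition holds at an LNG minimizer. So every strict local minimizer has growth of order four.

The function $(1-x_1)^2$ on the unit ball, with $n\ge2$, shows that four cannot be lowered. For $n\ge3$, we show that no other smooth convex body does as well.

Our tool is the Maschke–Pick–Berwald theorem [13]: *Let $U\subset\mathbb R^n$, $n\ge3$, be a connected $C^\infty$ hypersurface with definite second fundamental form. Write $U$ at each point as a graph over the tangent hyperplane. If the cubic Taylor term is always divisible by the quadratic one (that is, if the Fubini–Pick form vanishes), then $U$ lies in a quadric.*

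We first find a plane section with a sextactic point, that is, a point of six-fold contact with a conic. We need the contact to be of order exactly six, with the conic on the outside.

**Lemma 3.2** *Let $n\ge3$. Suppose that near the origin $M=\{(x,y)\in\mathbb R^{n-1}\times\mathbb R:y\ge\phi(x)\}$, where $\phi$ is $C^\infty$ and*

$$\phi(x)=\tfrac12\|x\|^2+\phi_3(x)+O(\|x\|^4),$$

*with a cubic form $\phi_3$ not divisible by $\|x\|^2$. Then there are a plane $\Pi$ meeting the interior of $M$, a point $\bar x\in\Pi\cap\partial M$ arbitrarily close to the origin, and a quadratic function $q$ on $\Pi$, such that*

*(a) the curve $\Pi\cap\partial M$ has nonzero curvature at $\bar x$;*

*(b) along this curve, $q$ vanishes at $\bar x$ to order exactly six, with positive leading coefficient;*

*(c) $q$ has positive derivative at $\bar x$ in the inward directions of $M\cap\Pi$.*

**Proof.** The function $\phi_3(x)/\|x\|^2$ is not linear, so it fails to be linear on some two-dimensional subspace $E$. For a suitable angular parametrization $e_\theta$ of the unit circle of $E$,

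$$\phi_3(e_\theta)=-\alpha\cos3\theta+\beta_1\cos\theta+\beta_2\sin\theta\quad\text{with }\alpha>0 .$$

For $\xi\in E$, Taylor's formula gives

$$2\varepsilon^{-2}\phi(\varepsilon\xi)=\|\xi\|^2+2\varepsilon\chi(\varepsilon,\xi),$$

where $\chi$ is smooth and $\chi(0,\cdot)=\phi_3$. Consider the plane $\Pi=\{(\varepsilon\xi,\varepsilon^2/2):\xi\in E\}$ for small $\varepsilon>0$. In the coordinate $\xi$, the section $M\cap\Pi$ is bounded by the curve

$$\|\xi\|^2+2\varepsilon\chi(\varepsilon,\xi)=1 .$$

By the implicit function theorem, this curve is $\xi_\varepsilon(\theta)=r(\varepsilon,\theta)e_\theta$, with $r$ smooth and $r(0,\cdot)=1$. So its curvature is positive for small $\varepsilon$, which gives (a).

Let $p$ range over the five-dimensional space of harmonic polynomials on $E$ of degree at most two. Put $q(\xi)=1-\|\xi\|^2-2\varepsilon p(\xi)$. Then $q(\xi_\varepsilon(\theta))=2\varepsilon\,G(\varepsilon,p,\theta)$, with the smooth function

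$$G(\varepsilon,p,\theta)=\chi(\varepsilon,\xi_\varepsilon(\theta))-p(\xi_\varepsilon(\theta)).$$

Since $4(1-\cos\theta)^3=10-15\cos\theta+6\cos2\theta-\cos3\theta$, there is a $p_0$ with

$$G(0,p_0,\theta)=4\alpha(1-\cos\theta)^3=\tfrac\alpha2\theta^6+O(\theta^8).$$

Thus the six equations $\partial_\theta^jG=0$, $0\le j\le5$, in the six unknowns $(p,\theta)$ have the solution $(p_0,0)$ at $\varepsilon=0$.

Their Jacobian is nonsingular there. Indeed, its $\theta$-column is $(0,0,0,0,0,360\alpha)^\top$. The derivative of the first five equations with respect to $p$ is invertible, because a nonzero trigonometric polynomial of degree at most two has no zero of order five.

So for small $\varepsilon>0$ there is a nearby solution $(p,\theta)$, and at it $\partial^6_\theta G>0$. This gives (b) at the point $\bar x$ with coordinate $\xi_\varepsilon(\theta)$. Finally, (c) follows from $\nabla q=-2\xi+O(\varepsilon)$. □

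**Theorem 3.2** *Let $M\subset\mathbb R^n$, $n\ge3$, be a convex body with $C^\infty$ boundary which is not an ellipsoid. Then some quadratic function has a strict local minimizer over $M$ with growth of order six, and of no lower order.*

**Proof.** *Step 1: Lemma 3.2 applies.* The set of boundary points with definite second fundamental form is open in $\partial M$. It is nonempty, since it contains the points of $M$ farthest from the origin. Let $U$ be one of its components.

Suppose that $U$ lies in a quadric $\{F=0\}$. The Gauss curvature of a quadric is a constant multiple of $\|\nabla F\|^{-(n+1)}$, so it is bounded away from zero on $U$. Hence $U$ is also closed in $\partial M$. Then $U=\partial M$, and $M$ is an ellipsoid, contrary to assumption.

By the Maschke–Pick–Berwald theorem, the hypothesis of Lemma 3.2 therefore holds at some point of $U$, in suitable affine coordinates. Let $\Pi$, $\bar x$ and $q$ be as in that lemma.

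*Step 2: extension of $q$ to $\mathbb R^n$.* Choose affine coordinates $(s,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which $\bar x=0$, $\Pi=\{z=0\}$, and locally

$$M=\{t\ge\psi(s,z)\},\qquad\psi(0)=0,\quad\nabla\psi(0)=0 .$$

The three assertions of Lemma 3.2 now read

$$\psi_{ss}(0)>0,\qquad q(s,\psi(s,0))=\kappa s^6+O(|s|^7)\ \text{ with }\kappa>0,\qquad q_t(0)>0 .$$

For $a,b\in\mathbb R^{n-2}$ and $\lambda>0$, define

$$f(s,t,z)=q(s,t)+z^\top(sa+tb)+\lambda\|z\|^2,\qquad g(s,z)=f(s,\psi(s,z),z).$$

Then

$$\nabla_zg(s,0)=q_t(s,\psi(s,0))\,\nabla_z\psi(s,0)+s\,a+\psi(s,0)\,b .$$

This vanishes at $s=0$. Since $\psi_{ss}(0)\ne0$, we can choose $a$ and $b$ so that it is $O(|s|^3)$. Taylor expansion in $z$ then gives, near the origin,

$$g(s,z)\ge\tfrac\kappa2s^6-C|s|^3\|z\|+(\lambda-C)\|z\|^2,$$

with $C$ independent of $\lambda$. For large $\lambda$, the right-hand side is at least $\frac\kappa4s^6+\|z\|^2$.

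As $f_t(0)=q_t(0)>0$, there is $\gamma>0$ such that all points of $M$ near the origin satisfy

$$f(s,t,z)\ge\tfrac\kappa4s^6+\|z\|^2+\gamma\,[t-\psi(s,z)] .$$

This is growth of order six. Along the feasible curve $(s,\psi(s,0),0)$ we have $f=O(s^6)$, so no lower order is possible. □

The proof uses $n\ge3$ twice, for the Maschke–Pick–Berwald theorem and for the small sections. We make no corresponding claim for smooth bodies in the plane.
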